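# Sample Complexity Bounds for Loss Gradients from Loss-Adjusted Inference and k-Best Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss gradient theorem of McAllester, Hazan and Keshet expresses the gradient of task loss as a limit of perceptron-like updates computed by loss-adjusted inference. We ask how many examples these updates need, and whether the same information could be used better. We assume labels made of $n$ binary parts, conditionally independent part scores with smooth densities, and a loss in $[0,1]$. We study the worst-case number of examples needed to estimate one normalized directional derivative to root mean square error $\delta$.

The averaged direct loss update needs $\Theta(S/\delta^3)$ examples, where $S\in[1,n]$ bounds the sensitivity of the loss to the parts. The best estimator needs $\Theta(1/\delta^3)$. The update therefore has the optimal rate for Hamming-like losses and loses a factor of order $n$ for general losses. The best estimator that sees only a $k$-best list at the current weights, with $k\ge5$, needs $\Theta(1/\delta^3+n/(\delta^2\log^2k))$ examples. For general losses this remains true if it also receives the $k$-best list of every loss-adjusted problem.

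## 1 Introduction

A structured predictor is usually trained through its decoder. The training method runs the decoder on an example, looks at a few of the outputs, and adjusts the weights. Which outputs it looks at determines how much it can learn from the example.

Given a feature map $\phi$, a weight vector $w$ and a task loss $L$, define the prediction and the risk by

$$y_w(x)=\operatorname*{argmax}_{a\in\mathcal Y}\;w^\top\phi(x,a),\qquad R(w)=\mathbb E\,[L(y,y_w(x))].$$

McAllester, Hazan and Keshet [9] proposed looking at one more output, the loss-adjusted prediction

$$y^\epsilon=\operatorname*{argmax}_{a\in\mathcal Y}\;w^\top\phi(x,a)+\epsilon L(y,a).\tag{1}$$

Their theorem states that, in general position,

$$\nabla R(w)=\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\,[\phi(x,y^\epsilon)-\phi(x,y^0)].\tag{2}$$

The identity does not say how small $\epsilon$ must be. This matters because a small $\epsilon$ makes nonzero updates rare. It also says nothing about $k$-best lists, on which related methods in machine translation have relied [7, 11].

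Song et al. [14] extended (2) to nonlinear scores. Lorberbom et al. [8] applied it to reinforcement learning, interpreted $\epsilon$ as risk sensitivity, and gave an example where the update is informative far more often than a sampled policy gradient. For losses linear in the label, Gupta and Huang [6] bounded the error of the associated surrogate by $O(\epsilon)$ under a smoothness assumption and derived excess risk bounds. The lack of diversity in $k$-best lists is a familiar practical problem [1]. We know of no earlier minimax bound for estimating the gradient of a general task loss in terms of the number of parts or the length of the list.

We prove such bounds for one directional derivative, assuming bounded loss and conditionally independent part scores with smooth densities. The worst-case cost of the direct loss update is proportional to the sensitivity of the loss. For the most sensitive losses, no way of combining loss-adjusted predictions at the current weights removes the factor $n$. A $k$-best list reduces that factor only to $n/\log^2k$. We give a list estimator that attains this rate for every label set when $k\ge5$.

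## 2 Perceptron-Like Gradient Estimators

Let $\mathcal Y\subseteq\{0,1\}^n$ be any nonempty label set, such as a set of paths, trees or alignments. An input assigns a vector $x_i\in\mathbb R^d$ to each part, and $\phi(x,a)=\sum_i a_ix_i$. Fix weights $w$ and a direction $v$, and write

$$\theta_i=w^\top x_i,\qquad u_i=v^\top x_i,\qquad \ell(a)=L(y,a)\in[0,1].$$

Ties are broken by a fixed order on labels. We wish to estimate

$$G=\frac{d}{d\lambda}R(w+\lambda v)\Big|_{\lambda=0}.$$

For $1\le S\le n$, an *$(n,S)$-problem* is one satisfying three conditions.

**General position.** There is a random context that determines $y$ and $u$. Given the context, the $\theta_i$ are independent, with continuously differentiable densities $p_i$ satisfying

$$\sup p_i\le1,\qquad \sup|p_i'|\le1,\qquad \int|p_i'|\le1.$$

This holds, for instance, when independent standard Gaussian or logistic noise is added to the part scores.

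**Normalization.** We have $\sum_i|u_i|\le1$. Examples are an indicator feature that fires on one part and a feature in $[-1,1]$ averaged over the parts.

**Sensitivity.** For each reference $y$ there are $c_i\ge0$ with $\sum_ic_i\le S$ and

$$|\ell(a)-\ell(a')|\le\sum_ic_i|a_i-a'_i|\qquad\text{for all }a,a'\in\mathcal Y.$$

Normalized Hamming loss has $S=1$. The $\tau$-alignment loss of [9] has $S\le2\tau+1$, with $\tau$ measured in frames and one part per phoneme and start frame. Every loss in $[0,1]$ satisfies the condition with $S=n$.

We compare four kinds of estimator, each using $m$ independent examples.

- The *direct update* averages $U_\epsilon=u^\top(y^\epsilon-y^0)/\epsilon$. The value $\epsilon\ne0$ may depend on $n$, $S$ and the target accuracy. Its two signs give the away-from-worse and toward-better rules of [9].
- A *list estimator* sees, for each example, the reference and the $k$ highest-scoring labels under $w$, with their feature vectors and losses.
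- A *loss-adjusted list estimator* sees such a list for the objective in (1), for every real $\epsilon$ at once. This covers central differences, extrapolation in $\epsilon$, and pairs of oppositely adjusted predictions like those of [5].
- An *unrestricted estimator* sees the whole example.

The last three may be randomized and may know $w$, $v$, $\mathcal Y$ and $L$. Decoding only at $w$ is attractive because the same lists serve all $d$ coordinates of the gradient.

The *sample complexity* of a kind of estimator is the least $m$ for which some estimator of that kind has $\mathbb E(\hat G-G)^2\le\delta^2$ on every $(n,S)$-problem.

## 3 The Sample Complexity Theorem

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$, $1\le S\le n$ and $k\ge5$, the sample complexities over $(n,S)$-problems are as follows. All implied constants are absolute.*

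| | Estimator | Sample complexity |
|---|---|---|
| (a) | unrestricted | $\Theta(\delta^{-3})$ |
| (b) | direct update | $\Theta(S\,\delta^{-3})$ |
| (c) | list | $\Theta\big(\delta^{-3}+\delta^{-2}\,n/\log^2k\big)$ |
| (d) | loss-adjusted list | $\Omega\big(\delta^{-3}+\delta^{-2}\min\{S,\ n/\log^2k\}\big)$ |

*The bound in (d) is tight when $S\ge n/\log^2k$, and in particular for the class of all losses in $[0,1]$.*

The last statement follows from (c), since a loss-adjusted list estimator can use the list at $\epsilon=0$. Below, $c$ and $C$ denote positive absolute constants. In the upper bounds we condition on the context. Our bounds on bias and second moment are uniform in it, so they survive averaging.

We begin with a formula for $G$. Fix a part $i$ and split the labels into $\mathcal Y_\sigma=\{a:a_i=\sigma\}$ for $\sigma=0,1$. If one side is empty, the part has no effect on inference and is omitted from the sums below. Otherwise put

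$$M_\sigma(\epsilon)=\max_{a\in\mathcal Y_\sigma}\Big[\sum_{j\ne i}\theta_ja_j+\epsilon\ell(a)\Big],\qquad t_i(\epsilon)=M_0(\epsilon)-M_1(\epsilon),$$

and let $a^{\sigma,\epsilon}$ be the maximizer. These quantities depend only on the other scores $\theta_{-i}$. Almost surely, $y_i^\epsilon=\mathbf 1\{\theta_i>t_i(\epsilon)\}$. Each $M_\sigma(\epsilon)-M_\sigma(0)$ lies between $0$ and $\epsilon$, so

$$|t_i(\epsilon)-t_i(0)|\le|\epsilon|,\qquad \Pr(y^\epsilon_i\ne y^0_i)\le|\epsilon|.\tag{3}$$

Write $t_i=t_i(0)$ and $D_i=\ell(a^{1,0})-\ell(a^{0,0})$. Let $f(\theta)$ be the loss of the best label under the scores $\theta$, and let $p=\prod_ip_i$. Since $f$ is bounded and $\nabla p$ is integrable, the function $z\mapsto\int f(\theta)p(\theta-z)\,d\theta$ is continuously differentiable. As a function of $\theta_i$, $f$ is a step of height $D_i$ at $t_i$. Hence, given the context,

$$G=-\int f\,\partial_up=\sum_iu_i\,\mathbb E\,[D_i\,p_i(t_i)].\tag{4}$$

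The conditional derivative is bounded by one at every shift, so it can be averaged over the context.

For lower bounds we use Le Cam's two-point method [16]. Suppose two problems have derivatives at least $8\delta$ apart, and an estimator has mean square error at most $\delta^2$ on both. Choosing the nearer derivative is then a test with each error probability at most $1/16$. Thus

$$\text{the two laws of the observed data have total variation distance at least }7/8.\tag{5}$$

By Pinsker's inequality this distance is at most $\sqrt{mK/2}$, where $K$ is the KL divergence for one example.

All our lower-bound problems have $d=2$, $w=(1,0)$, $v=(0,1)$, $x_1=(\theta_1,1)$ and $x_j=(\theta_j,0)$ for $j>1$. Parts that are not needed are off in every label. We write $q$ for the standard Gaussian density. Gaussian densities of variance at least one satisfy the general position bounds.

### 3.1 Unrestricted Estimators

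Formula (4) suggests a kernel estimator, similar in spirit to local expectation gradients [15]:

$$V_h=\frac1{2h}\sum_iu_iD_i\,\mathbf 1\{|\theta_i-t_i|\le h\}.\tag{6}$$

Since $p_i$ is 1-Lipschitz, the bias is at most $h/2$. Normalization and Cauchy–Schwarz give $(\sum_iu_iz_i)^2\le\sum_i|u_i|z_i^2$ for every $z$, so $\mathbb EV_h^2\le1/(2h)$. Taking $h=\delta$ and averaging over $\lceil\delta^{-3}\rceil$ examples proves the upper bound in (a).

The lower bound is the classical one for estimating a density at a point. Let only part 1 be free and let $\ell(a)=a_1$, so that $G=p_1(0)$. Fix a smooth $\psi$ supported on $[-1,1]$ with $\int\psi=0$, $\psi(0)>0$ and $|\psi'|\le1/2$. Compare the densities

$$q(t)\qquad\text{and}\qquad q(t)+h\psi(t/h),\qquad h=8\delta/\psi(0).$$

For small $\delta$ both satisfy general position. Their derivatives $G$ differ by $8\delta$. The $\chi^2$ divergence of the second from the first, and hence the KL divergence, is at most $Ch^3$. By (5), $m\ge c\delta^{-3}$.

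This bound applies to all four kinds of estimator. In the remaining lower bounds we may therefore assume that the relevant factor, namely $S$, $n/\log^2k$ or their minimum, exceeds any given absolute constant.

### 3.2 A Problem on Which Lists Reveal Little

The *checksum problem* has part 1, a set $H$ of $N\ge3$ checksum parts, and a set of $N'$ idle parts. All of these parts can be set freely, and their scores are independent standard Gaussians. Let $g(a)=1$ if $\sum_{j\in H}a_j$ is divisible by three, and $g(a)=0$ otherwise. The loss is

$$\ell(a)=a_1\oplus g(a).$$

The reference is a fixed label of loss zero. Thus $\ell$ is the zero-one loss of a binary answer computed from a latent structure. Its sensitivity is at most $N+1$.

The bits of $y^0$ are independent and uniform, so

$$\Pr(g(y^0)=1)=\tfrac13+\tfrac23\,2^{-N}\cos(N\pi/3)\le\tfrac5{12}.$$

Here $t_1=0$ and $D_1=1-2g(y^0)$. By (4),

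$$G=\kappa\,p_1(0),\qquad\text{where }\kappa\ge1/6\text{ does not depend on }p_1.\tag{7}$$

The *plain problem* is the same with no checksum parts and with $\ell(a)=a_1$. It has sensitivity one and satisfies (7) with $\kappa=1$.

Let $r=\lceil\log_2k\rceil$ and suppose $N'\ge r$. In this construction we also allow $k=1$ and $N'=0$. Divide the idle parts into $r$ nearly equal groups, and the checksum parts into two. From each group choose the part with the smallest $|\theta_j|$. Let $W$ be the sum of the chosen values $|\theta_j|$.

The function $\Pr(|\theta_j|>t)$ is log-concave on $t\ge0$, so it is at most $e^{-t\sqrt{2/\pi}}$. The minimum over a group of size $s$ therefore has mean at most $2/s$. Omitting the term for any absent kind of part, we obtain

$$\mathbb EW\le\frac{12}N+\frac{4r^2}{N'}.\tag{8}$$

**Lemma 1.** *Suppose $|\theta_1|>W$. In the checksum problem, for every real $\epsilon$, all labels on the loss-adjusted $k$-best list agree with $y^0$ at part 1. In the plain problem the same holds for $\epsilon=0$.*

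*Proof.* Flipping any subset of the chosen parts of $y^0$ lowers its score by at most $W$. A label that disagrees with $y^0$ at part 1 loses at least $|\theta_1|>W$. The chosen idle parts supply $2^r\ge k$ better labels, which settles the plain problem.

In the checksum problem, each of the two chosen checksum flips changes the sum by $\pm1$. The subsets of these two flips reach all three residues modulo three. So for each of the two loss values, at least $k$ labels have that loss and score within $W$ of $y^0$. A label that disagrees at part 1 is therefore beaten by $k$ labels of the same loss. Loss adjustment does not change these comparisons. ∎

We now prove the lower bounds in (c) and (d). Take $N'=\lfloor(n-2)/2\rfloor$. For (c) use the plain problem. For (d) use the checksum problem with $N=\min\{\lfloor S\rfloor-1,N'\}$. By the end of Section 3.1 we may assume $N'\ge r$ and, for (d), $N\ge3$.

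Let part $n$ be an additional part that is on in every label, with an independent centered Gaussian score of standard deviation $100m$. It changes no ranking, and serves only to hide the absolute level of the scores.

Compare two problems in which $\theta_1$ is a centered Gaussian of standard deviation $1$ or $1+\eta$, where $\eta=250\delta\le1$. By (7), their derivatives differ by at least $q(0)\eta/12\ge8\delta$.

Let $T$ record $\theta_1$ if $|\theta_1|\le W$, and only its sign otherwise. By Lemma 1, everything the estimator sees is a function of

$$\big(\theta_2,\dots,\theta_{n-1},\ T,\ \theta_n+\max\{\theta_1,0\}\big).$$

Indeed, when $|\theta_1|>W$, the last entry is the common contribution of parts 1 and $n$ to the score of every listed label. Replacing that entry by $\theta_n$ changes the law of one example by at most $1/(100m)$ in total variation. Over both problems and all $m$ examples, the total change is at most $1/50$.

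After this replacement the two laws differ only in the conditional law of $T$ given $W$. We bound the conditional KL divergence in two cases.

- Suppose $W\le1$. On $[-W,W]$ both densities are at least $c$ and differ by at most $C\eta$. The two atoms of $T$ have masses at least $c$, which differ between the problems by at most $C\eta W$. The $\chi^2$ divergence, and hence the KL divergence, is at most $C\eta^2W$.
- Suppose $W>1$. By data processing the divergence is at most that of the two Gaussians, which is $\ln(1+\eta)+\frac1{2(1+\eta)^2}-\frac12\le\eta^2\le\eta^2W$.

The divergence for one example is thus at most $C\delta^2\,\mathbb EW$. By (5),

$$\frac78\le\frac1{50}+\sqrt{Cm\delta^2\,\mathbb EW}.$$

Substituting (8) gives $m\ge c\,\delta^{-2}n/\log^2k$ for (c), and $m\ge c\,\delta^{-2}\min\{S,n/\log^2k\}$ for (d). Together with $m\ge c\delta^{-3}$, these are the claimed lower bounds.

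### 3.3 The Direct Update

We first show that on every $(n,S)$-problem,

$$|\mathbb EU_\epsilon-G|\le\big(2S+\tfrac12\big)|\epsilon|,\qquad \mathbb EU_\epsilon^2\le1/|\epsilon|.\tag{9}$$

The second bound follows from (3) and Cauchy–Schwarz. For the first, fix a part $i$. We have

$$\frac1\epsilon\,\mathbb E[y_i^\epsilon-y_i^0\mid\theta_{-i}]=\frac1\epsilon\int_{t_i(\epsilon)}^{t_i}p_i.$$

By (3), this is within $|\epsilon|/2$ of

$$p_i(t_i)\left[\frac{M_1(\epsilon)-M_1(0)}\epsilon-\frac{M_0(\epsilon)-M_0(0)}\epsilon\right].$$

By optimality of the two maximizers, the quotient for side $\sigma$ lies between $\ell(a^{\sigma,0})$ and $\ell(a^{\sigma,\epsilon})$. Applying (3) to the label set $\mathcal Y_\sigma$ gives

$$\mathbb E\,|\ell(a^{\sigma,\epsilon})-\ell(a^{\sigma,0})|\le\sum_jc_j|\epsilon|\le S|\epsilon|.$$

The bracket therefore differs from $D_i$ by at most $2S|\epsilon|$ in mean absolute value. Summing with weights $u_i$ and using (4) proves (9). The choices $|\epsilon|=\delta/(5S)$ and $m=\lceil10S\delta^{-3}\rceil$ give the upper bound in (b).

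For the lower bound let $N=\lfloor S\rfloor-1$, which we may assume is large. Replacing $\ell$ by $1-\ell$ and $\epsilon$ by $-\epsilon$ negates both $U_\epsilon$ and $G$. It therefore suffices to treat $\epsilon>0$.

First consider the checksum problem with $k=1$ and no idle parts. Lemma 1 and (8) give

$$|\mathbb EU_\epsilon|\le\frac{\Pr(|\theta_1|\le W)}\epsilon\le\frac{12}{N\epsilon}.$$

Since $G\ge q(0)/6$, a bias of at most $\delta\le\delta_0$ forces $\epsilon\le C_1/N$ for an absolute constant $C_1$. In particular we may assume $\epsilon\le1$.

Now keep the same parts and scores, but use the loss $\ell(a)=a_1\pi(a)$, where $\pi(a)\in\{0,1\}$ is the parity of the parts in $H$. Its sensitivity is at most $N+1$, and $G=q(0)/2$. Put

$$A=\min_{j\in H}|\theta_j|,\qquad \Phi_0(t)=\int_0^{\max\{t,0\}}q.$$

The label $y^\epsilon$ is either $y^0$ or the best label of loss one. Part 1 therefore changes exactly when $\theta_1<0$ and $|\theta_1|+(1-\pi(y^0))A<\epsilon$. Signs and magnitudes are independent, so this event has probability

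$$\rho=\tfrac12\Phi_0(\epsilon)+\tfrac12\,\mathbb E\,\Phi_0(\epsilon-A).$$

On this event $U_\epsilon=1/\epsilon$, and otherwise $U_\epsilon=0$.

For $\epsilon\le1$ we have

$$\Phi_0(\epsilon)\ge q(0)(\epsilon-\epsilon^3/6),\qquad \Phi_0(\epsilon/2)\ge\epsilon/6,\qquad \Pr(A\le\epsilon/2)\ge1-e^{-N\epsilon/3}.$$

Consequently,

$$\mathbb EU_\epsilon-G\ge\frac{1-e^{-N\epsilon/3}}{12}-\frac{\epsilon^2}{30}\ge cN\epsilon,$$

where the last step uses $N\epsilon\le C_1$ and the assumption that $N$ is large. Also $\epsilon/10\le\rho\le1/2$, so $U_\epsilon$ has variance at least $1/(20\epsilon)$.

The mean square error is therefore at least $(cN\epsilon)^2+1/(20m\epsilon)$. For this to be at most $\delta^2$ we need $\epsilon\le\delta/(cN)$, and then $m\ge cN/(20\delta^3)$. This proves (b).

### 3.4 An Optimal List Estimator

It remains to prove the upper bound in (c). We first need to know how far below the best score a list reaches. For a label set $\mathcal Y'$, let $\gamma_j(\mathcal Y')$ be the gap between its best and $j$-th best scores. Set this gap to infinity if there are fewer than $j$ labels.

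Bounds on such gaps go back to the isolation lemma [10, 2] and its extension to a fixed number of runners-up [13]. Chatterjee and Ray [4] study the geometry of near-optimal solutions in particular models. We need a bound in which $j$ may be large, and we give a complete proof.

**Lemma 2.** *Let the $\theta_i$ be independent with densities at most one. For $\mathcal Y'\subseteq\{0,1\}^n$, $j\ge3$ and $s>0$,*

$$\Pr(\gamma_j(\mathcal Y')\le s)\le Q_j(s):=\min\{1,\ 8n^2s^2,\ e^{4\sqrt{ns}}/j\}.$$

*Moreover, $\int_0^\infty Q_j(s)\,s^{-2}\,ds\le Cn/\log^2j$.*

*Proof.* Suppose the three best labels have scores within $s$ of each other. Some two coordinates separate these labels, and each label is then the best one with its pattern on those coordinates. Fix the two coordinates and the three patterns, and condition on all other scores. One of the patterns is adjacent to both of the others. The near-tie therefore confines each of the two remaining scores to an interval of length $2s$. A union bound gives probability at most $4\binom n2(2s)^2\le8n^2s^2$.

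Next let $\mathcal A$ be the set of labels within $s$ of the best. A set $B$ of coordinates is *shattered* by $\mathcal A$ if every pattern in $\{0,1\}^B$ occurs in $\mathcal A$. Pajor's lemma [12] states that any $\mathcal A\subseteq\{0,1\}^n$ shatters at least $|\mathcal A|$ sets.

Fix $B$ with $|B|=b$ and condition on the scores outside $B$. If some pattern does not occur in $\mathcal Y'$, then $B$ is not shattered. Otherwise the best score for pattern $\alpha$ has the form $\mu(\alpha)+\theta_B^\top\alpha$. Shattering requires these $2^b$ numbers to lie within $s$ of each other.

If $\theta_B$ and $\theta_B'$ both meet this requirement, then $(\theta_B-\theta_B')^\top\alpha$ varies by at most $2s$ over $\alpha$. That variation equals $\|\theta_B-\theta'_B\|_1$. The admissible values of $\theta_B$ thus lie in an $\ell_1$ ball of radius $2s$, whose volume is $(4s)^b/b!$. Hence

$$\mathbb E|\mathcal A|\le\sum_b\binom nb\frac{(4s)^b}{b!}\le\sum_b\frac{(4ns)^b}{(b!)^2}\le e^{4\sqrt{ns}}.$$

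Markov's inequality completes the probability bound.

For the integral, substitute $z=ns$ and split at $z_0=(\ln j)^2/64$. Below $z_0$ we have $e^{4\sqrt z}/j\le j^{-1/2}$. The integral is therefore at most

$$n\int_0^\infty\frac{\min\{8z^2,j^{-1/2}\}}{z^2}\,dz+\frac n{z_0}=2\sqrt8\,n\,j^{-1/4}+\frac{64n}{(\ln j)^2}\le\frac{Cn}{\log^2j}.\qquad∎$$

A list lets us compute the loss of its best label along the line $w+\lambda v$, as in Och's line search [11]. Smoothing that loss over a window has been used as a regularizer [3]. We average over a window small enough that no unlisted label can win inside it. This window moves with $\theta$. We include its motion when differentiating, which is what keeps the bias independent of $n$.

Write $\gamma_k=\gamma_k(\mathcal Y)$ and define

$$\beta(\theta)=\min\{h,\gamma_k/2\},\qquad F(\theta)=\frac1{2\beta}\int_{-\beta}^{\beta}f(\theta+\lambda u)\,d\lambda.$$

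Let $a^{(1)}$ and $a^{(k)}$ be the first and $k$-th labels on the list. Almost surely, the derivative of $\beta$ along $u$ is

$$\beta'=\tfrac12\,u^\top(a^{(1)}-a^{(k)})\quad\text{if }\gamma_k<2h,\qquad \beta'=0\quad\text{otherwise}.$$

Our estimator is

$$Z=\frac{(1+\beta')\,\big(f(\theta+\beta u)-F\big)-(1-\beta')\,\big(f(\theta-\beta u)-F\big)}{2\beta}.\tag{10}$$

Moving by $\lambda u$ changes any score difference by at most $|\lambda|$. So no unlisted label can win for $|\lambda|\le\beta$. It follows that $Z$ can be computed from the values $w^\top\phi$, $v^\top\phi$ and $L$ of the listed labels.

**A crossing bound.** Let $E_s$ be the event that the best label is not constant on the segment $\{\theta+\lambda u:|\lambda|\le s\}$. A label that is the unique winner at both ends wins throughout. So, up to a null set, $E_s$ implies that the two ends have different winners.

Move from one end to the other by changing one coordinate at a time. The winner can change at step $i$ only if $\theta_i$ lies in an interval $J_i$ of length $2s|u_i|$ determined by $\theta_{-i}$. Thus, up to a null set,

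$$E_s\subseteq\bigcup_i\{\theta_i\in J_i\}.\tag{11}$$

It follows that $E_s$ has measure at most $2s$ under any product of nonnegative functions that are each bounded by one and have integral at most one.

**The second moment.** Put $j=\lceil k/2\rceil\ge3$, and fix a part $i$. If $\gamma_k\le2s$, then at least $j$ of the listed labels agree at part $i$. Hence $\gamma_j(\mathcal Y_0)\le2s$ or $\gamma_j(\mathcal Y_1)\le2s$. This last event does not depend on $\theta_i$. Combining (11) with Lemma 2 gives

$$\Pr(E_s,\ \gamma_k\le2s)\le\sum_i2s|u_i|\cdot2Q_j(2s)\le4s\,Q_j(2s).$$

Since $|\beta'|\le1/2$, formula (10) gives $|Z|\le1/\beta$. Moreover $Z=0$ outside $E_\beta$. Now write $\beta^{-2}=h^{-2}+\int_\beta^h2s^{-3}\,ds$ and use the fact that $E_s$ increases with $s$. We obtain

$$\begin{aligned}\mathbb EZ^2&\le\frac{\Pr(E_h)}{h^2}+\int_0^h\frac2{s^3}\Pr(E_s,\ \gamma_k\le2s)\,ds\\&\le\frac2h+8\int_0^\infty\frac{Q_j(2s)}{s^2}\,ds\ \le\ \frac2h+\frac{Cn}{\log^2k}.\end{aligned}\tag{12}$$

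**The bias.** The case $u=0$ is trivial, so assume $u\ne0$. Three distinct vertices of the cube are never collinear. Three-way ties therefore lie in finitely many subspaces of codimension two, and almost every line parallel to $u$ misses them.

On such a line, $f$ is piecewise constant and $\beta$ is positive, piecewise linear and $\frac12$-Lipschitz, each with finitely many pieces. Thus $F$ is continuous and piecewise smooth along the line. Differentiating its definition gives $\partial_uF=Z$ almost everywhere.

The functions $Fp$ and $F\,\partial_up$ are integrable, and so is $Zp$ by (12). Integration by parts on almost every line gives $\mathbb EZ=-\int F\,\partial_up$. We have $|F-f|\le1$, and $F=f$ outside $E_h$. Comparing with (4) and applying the crossing bound,

$$|\mathbb EZ-G|\le\sum_l|u_l|\int_{E_h}|p_l'|\prod_{i\ne l}p_i\le2h.$$

Take $h=\delta/4$ and average $Z$ over $C(\delta^{-3}+\delta^{-2}n/\log^2k)$ examples. This proves (c) and completes the proof of Theorem 1. ∎

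## 4 Extensions: Training and Diverse Lists

Theorem 1 concerns estimation at fixed weights. Lemma 1 also limits training methods whose updates are built from feature differences, whatever their schedules.

**Corollary 1.** *Consider the checksum problem with $N\ge3$ and $N'\ge r=\lceil\log_2k\rceil$. Suppose a training method starts at $(1,0)$ and keeps its weight vector nonzero. For each fresh example, it adds a linear combination of feature differences between labels on the loss-adjusted $k$-best lists at its current weights. After $m$ examples its risk is still exactly $1/2$ with probability at least $1-m\,\mathbb EW$, where $\mathbb EW$ obeys (8). The infimum of the risk is at most $5/12$.*

*Proof.* At weights $(\alpha,0)$ with $\alpha\ne0$, Lemma 1 applies to the scores $\alpha\theta$. Unless $|\theta_1|\le W$, every available feature difference has second coordinate zero. The exceptional event has probability at most $\mathbb EW$ on each example. At such weights part 1 is uniform and independent of the checksum, so the risk is $1/2$. At weights $(1,-\lambda)$ the risk tends to $\Pr(g=1)\le5/12$ as $\lambda\to\infty$. ∎

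With $N$ and $N'$ of order $n$, such a method needs $\Omega(n/\log^2(k+1))$ examples to make any progress from this starting point with constant probability.

A better choice of candidates helps much more than a longer list. The estimator (6) uses the per-part features $u_i$. It also uses the best label with part $i$ reversed, but only when that label scores within $h$ of the winner. The expected number of such parts is at most $2nh$. With $h=\min\{\delta,b/(2n)\}$, it therefore evaluates the loss on at most $b+1$ labels per example on average, and it needs

$$O\Big(\frac1{\delta^3}+\frac n{b\,\delta^2}\Big)$$

examples. When $b$ is large and $b\le n\delta$, Theorem 1(c) shows that a list estimator needs lists of length $e^{\Omega(\sqrt b)}$ to match this guarantee.

## 5 Open Problems and Discussion

Under our assumptions, Theorem 1 determines how far the direct loss update can be improved as an estimator of a directional derivative. Its rate is optimal for losses of bounded sensitivity. For general losses it can be improved by a factor of order $n$, and no more. At fixed accuracy, obtaining that full improvement from $k$-best lists requires $k=e^{\Omega(\sqrt n)}$, with or without loss adjustment.

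One regime of Theorem 1(d) remains open. When $S$ is unbounded but much smaller than $n/\log^2k$, our best upper bound is the smaller of (b) and (c). This can exceed the lower bound by a factor of order $1/\delta$. We do not know whether the whole path of loss-adjusted predictions suffices to reach $O(\delta^{-3}+S\delta^{-2})$.

The list lower bounds apply to decoding at the current weights. Decoding at $w\pm hv$ avoids them. That is the estimator (10) with constant window $\beta=h$, and it costs two decodings for each direction. The lower bounds for loss adjustment use highly sensitive losses, and we make no claim that BLEU or intersection-over-union behaves in this way. It would be useful to find the rates for those particular losses, and to extend the upper bounds to dependent part scores.

## References

[1] D. Batra, P. Yadollahpour, A. Guzman-Rivera, and G. Shakhnarovich. Diverse M-best solutions in Markov random fields. In *ECCV*, 2012.

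[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. In *STOC*, 2004.

[3] D. Cer, D. Jurafsky, and C. D. Manning. Regularization and search for minimum error rate training. In *Workshop on Statistical Machine Translation*, 2008.

[4] S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

[5] D. Chiang, K. Knight, and W. Wang. 11,001 new features for statistical machine translation. In *NAACL*, 2009.

[6] V. Gupta and M. Huang. Decision-focused learning with directional gradients. In *NeurIPS*, 2024.

[7] P. Liang, A. Bouchard-Côté, D. Klein, and B. Taskar. An end-to-end discriminative approach to machine translation. In *COLING/ACL*, 2006.

[8] G. Lorberbom, C. J. Maddison, N. Heess, T. Hazan, and D. Tarlow. Direct policy gradients: Direct optimization of policies in discrete action spaces. In *NeurIPS*, 2020.

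[9] D. McAllester, T. Hazan, and J. Keshet. Direct loss minimization for structured prediction. In *NIPS*, 2010.

[10] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[11] F. J. Och. Minimum error rate training in statistical machine translation. In *ACL*, 2003.

[12] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[13] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *FOCS*, 2009.

[14] Y. Song, A. Schwing, R. Zemel, and R. Urtasun. Training deep neural networks via direct loss minimization. In *ICML*, 2016.

[15] M. Titsias and M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. In *NIPS*, 2015.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
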